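# A SHORT CHARGING PROOF FOR APPROXIMATE MAXIMUM MULTICOMMODITY FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Fleischer's theorem that, in a directed network with $m$ edges and $n$ vertices, an $\epsilon$-approximate maximum multicommodity flow can be found deterministically with $\mathcal{O}(\epsilon^{-2}m(m+n\log m)\log n)$ arithmetic operations, whatever the number of distinct source-sink pairs. We use a variant of her algorithm in which all edge lengths shrink between phases, and flow is then routed until every source-sink path again has length at least one. A path must regain the length it loses, so the accumulated increases, suitably scaled, form a dual solution, and the flow pays for this solution. The argument uses no potential function, recurrence, or regret bound. It also covers weighted commodities, with $\log n$ replaced by $\log(nW)$, where $W$ is the ratio of the largest weight to the smallest.

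**Key words.** multicommodity flow, approximation scheme, dual fitting

**AMS subject classifications.** 68Q25, 90C27, 90C35

## 1. Introduction.

Let $G=(V,E)$ be a directed network with $n$ vertices, $m$ edges, capacities $u(e)>0$, and $k$ commodities, each given by a source $s_j$ and a sink $t_j\neq s_j$. The *maximum multicommodity flow* problem asks for one flow per commodity, such that the flows together respect the capacities and their total value is as large as possible. We call this largest value OPT. For $0<\epsilon<1$, a feasible flow is *$\epsilon$-approximate* if its value is at least $(1-\epsilon)\mathrm{OPT}$.

We use the customary conventions. Isolated vertices and repeated pairs have been removed, so $n\le 2m$ and $k\le n^2$. Arithmetic operations take unit time, and a flow is output as a list of paths with their values.

Shahrokhi and Matula [14] introduced edge lengths that are exponential in congestion. Young [16] built a flow by shortest path augmentations, without rerouting. Garg and Könemann [9] let each augmentation carry the bottleneck capacity of its path, which bounds the number of augmentations independently of the capacities. Fleischer [7, Theorem 2.4] arranged the augmentations in phases and grouped the commodities by source. She obtained the run time $\mathcal{O}(\epsilon^{-2}m(m+n\log m)\log n)$, in which $k$ does not appear. Faster algorithms are now known, such as the randomized one of Mądry [13]; see Kolmogorov [10] for a recent overview. Our subject is the proof of Fleischer's bound.

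The shortest earlier proofs that we know add her phases to the multiplicative weights analysis, as presented by Young [17], by Arora, Hazan, and Kale [1], and by Williamson [15]. These proofs, like those in [7, 9], compare two exponentials. A potential is bounded above by compounding its growth over all augmentations, and below by the contribution of one edge or path. One then takes logarithms and estimates the error terms. Some accounts package this calculation as a regret bound.

We replace the calculation by two additive observations. The flow pays for all increases in length (Lemma 2.2), and along each path the increases make up for the decreases (Lemma 2.3). Feasibility holds by construction. The only estimate of an exponential is $(1+1/N)^N\ge2$, which sets the initial lengths. The only outside result is the run time of Dijkstra's algorithm. Figure 1.1 compares the arguments.

| step | **potential function proofs** | **this paper** |
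|---|---|---|
| feasibility | bound a length below by an exponential in congestion | each edge has $K$ copies |
| value | compound the growth of a potential, then take logarithms | increases $\ge$ decreases |
| error terms | estimates of $e^a$ and $\ln(1+\epsilon)$ | $\frac{N-1}{N+1}\ge 1-\frac2N$ |
| dual solution | best normalized iterate | sum of the increases |

FIG. 1.1. *Comparison of the proofs.*

The ingredients of the algorithm are known. The phases and the grouping by source are Fleischer's. Routing whenever an exponential price is below a fixed threshold goes back to Awerbuch, Azar, and Plotkin [2]. Buchbinder and Naor [4] analyze such routing by charging dual increases to the flow, as Lemma 2.2 does. Prices exponential in the level of a replenished resource appear in Lin, Shroff, and Srikant [12]. Weights computed from rounded or delayed loads appear in [11, 18]. Scaling accumulated charges into a dual solution is dual fitting, as in Chvátal [6].

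Apart from [7], the closest algorithm is that of Bhattacharya, Kiss, and Saranurak [3] for explicit packing and covering programs. It also alternates between repairing violated constraints and scaling down. It times the scaling by a guess of OPT, and its analysis invokes the regret bound. We scale on a fixed schedule and need neither. Our contribution is the analysis, in particular the use of Lemma 2.3 to certify the flow, which we have not found in earlier work. We do not treat the concurrent flow results of [7].

## 2. Maximum multicommodity flow.

Let $\mathcal P$ be the set of simple paths that lead from some $s_j$ to the corresponding $t_j$. For a function $y$ on edges, write $y(P)=\sum_{e\in P}y(e)$. The problem and its dual are

$$\max\ |x|:=\sum_{P\in\mathcal P}x(P)\quad\text{subject to}\quad \sum_{P\ni e}x(P)\le u(e)\ \ \forall e,\qquad x\ge0, \tag{P}$$

$$\min\ D(y):=\sum_{e}u(e)y(e)\quad\text{subject to}\quad y(P)\ge1\ \ \forall P\in\mathcal P,\qquad y\ge0. \tag{D}$$

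Feasible solutions satisfy $|x|\le\sum_Px(P)y(P)=\sum_e y(e)\sum_{P\ni e}x(P)\le D(y)$. Thus $D(y)\ge\mathrm{OPT}$ for every feasible $y$.

Set

$$N=\lceil 2/\epsilon\rceil,\qquad \eta=1/N,\qquad L=N\lceil\log_2n\rceil,\qquad K=NL.$$

Since $(1+\eta)^N\ge2$, we have $(1+\eta)^L\ge n$.

Think of each edge $e$ as a stack of *copies*, each of capacity $u(e)$, which are filled one after another. Let $c(e)$ be the room left in the current copy. The edge also has a length $l(e)$, initially $(1+\eta)^{-L}$. The algorithm runs in phases $r=L,\dots,K$, and lengths change in just two ways:

- When a copy of $e$ becomes full, $l(e)$ is added to a counter $y(e)$ and is then multiplied by $1+\eta$.
- Between phases, every length is divided by $1+\eta$.

Within a phase, flow is sent greedily along paths of length less than one. Figure 2.1 gives the details.

```
Input:  network G, capacities u, pairs (s_j, t_j), accuracy ε
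Output: feasible solutions of (P) and (D)

x ≡ 0,  y ≡ 0;   ∀e:  l(e) ← (1+η)^(−L),  c(e) ← u(e)
for r = L to K
    if r > L then ∀e:  l(e) ← l(e)/(1+η)
    for each distinct source s
        while some P ∈ 𝒫 starting at s has l(P) < 1
            Δ ← min { c(e) : e ∈ P }
            x(P) ← x(P) + Δ
            for each e ∈ P
                c(e) ← c(e) − Δ
                if c(e) = 0 then
                    y(e) ← y(e) + l(e);  l(e) ← (1+η) l(e);  c(e) ← u(e)
Return x/K and y/((1−ε)K).
```

FIG. 2.1. *The approximation scheme. One pass through the while loop is an augmentation.*

LEMMA 2.1. *There are at most $mK$ augmentations, and $x/K$ is feasible for* (P).

*Proof.* In phase $r$, an edge with $h$ full copies has length $(1+\eta)^{h-r}$. It receives flow only if this length is less than one, that is, only if $h<r\le K$. So only the first $K$ copies of an edge are ever used, and $x/K$ is feasible. Every augmentation fills at least one of these $mK$ copies. □

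### 2.1. Our simplification.

We show that the final vector $y$ costs no more than the flow, and that it makes every path long.

LEMMA 2.2. $D(y)\le|x|$.

*Proof.* Let each unit of flow pay $l(e)$ to every edge $e$ of its path, at the lengths in force when the path is selected. Each unit pays less than one, so the payments total at most $|x|$.

Suppose a copy of $e$ becomes full and $y(e)$ grows by $\lambda$, the length of $e$ at that moment. While this copy was being filled, $l(e)$ did not increase. Hence each of the $u(e)$ units in the copy paid at least $\lambda$ to $e$. These payments cover the increase $u(e)\lambda$ in $D(y)$. □

LEMMA 2.3. *Every $P\in\mathcal P$ has $y(P)\ge(1-\epsilon)K$.*

*Proof.* At the end of each phase, $l(P)\ge1$. Indeed, this holds when the algorithm finishes with the source of $P$, and lengths do not decrease during the rest of the phase. Therefore each of the $K-L$ divisions by $1+\eta$ lowers $l(P)$ by at least $\eta/(1+\eta)$.

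Initially $l(P)\le n(1+\eta)^{-L}\le1$, and finally $l(P)\ge1$. So the increases of $l(P)$ add up to at least as much as its decreases. The increases add up to exactly $\eta\,y(P)$, because $l(e)$ grows by $\eta\lambda$ precisely when $y(e)$ grows by $\lambda$. Thus

$$y(P)\ \ge\ \frac{K-L}{1+\eta}\ =\ \frac{N-1}{N+1}\,K\ \ge\ (1-\epsilon)K. \qquad\square \tag{2.1}$$

THEOREM 2.4. *For $0<\epsilon<1$, the algorithm in Figure 2.1 computes an $\epsilon$-approximate maximum multicommodity flow in $\mathcal{O}(\epsilon^{-2}m(m+n\log m)\log n)$ time. It also returns a feasible dual solution whose value is at most $1/(1-\epsilon)$ times that of the flow.*

*Proof.* The flow $x/K$ is feasible by Lemma 2.1, and $\hat y=y/((1-\epsilon)K)$ is feasible for (D) by Lemma 2.3. By Lemma 2.2,

$$|x|/K\ \ge\ D(y)/K\ =\ (1-\epsilon)D(\hat y)\ \ge\ (1-\epsilon)\mathrm{OPT}.$$

For the run time, first list the sinks of each source, in $\mathcal O(n^2)=\mathcal O(mn)$ time. Dijkstra's algorithm with Fibonacci heaps finds shortest paths from one vertex to all others, under nonnegative lengths, in $\mathcal O(m+n\log n)$ time [8]. One run from $s$, followed by a scan of the at most $n$ sinks of $s$, carries out the test of the while loop. The test succeeds at most $mK$ times, by Lemma 2.1. It fails once per source per phase, hence at most $nK$ times. An augmentation takes $\mathcal O(n)$ time, and dividing the lengths takes $\mathcal O(m)$ time per phase. The total is $\mathcal O((m+n)K(m+n\log n))$. Since $n\le2m$ and $K=\mathcal O(\epsilon^{-2}\log n)$, this is the stated bound. □

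### 2.2. Two remarks on the update.

Neither remark is needed for Theorem 2.4.

1. Every length is one of the $K+1$ numbers $(1+\eta)^{-i}$ with $0\le i\le K$. Until the final scaling, capacities are only added, subtracted, and compared. For rational input, all numbers therefore have size polynomial in the input size and $1/\epsilon$, and the algorithm is strongly polynomial for fixed $\epsilon$. If the capacities are integers, all returned path flows are multiples of $1/K$.

2. The analysis also applies to the update used in [7, 9]. Discard the copies and send $\Delta=\min_{e\in P}u(e)$. For $e\in P$, put $a=\Delta/u(e)$, add $a\,l(e)$ to $y(e)$, and multiply $l(e)$ by $1+\eta a$. Up to the choice of parameters and of the first and last phases, this is Fleischer's algorithm with lengths measured in units of her current threshold.

   Lemma 2.2 is now immediate, since an augmentation raises $D(y)$ by $\Delta\,l(P)<\Delta$. The proof of (2.1) is unchanged. Lemma 2.1 needs the inequality $1+\eta a\ge(1+\eta)^a$ for $0\le a\le1$, as in [7, 9]. If $f(e)$ is the flow on $e$, this gives $l(e)\ge(1+\eta)^{f(e)/u(e)-r}$, so $e$ is used only while $f(e)<Ku(e)$. Hence each edge is the bottleneck at most $K$ times, and $x/(K+1)$ is feasible. By (2.1) and $K\ge N^2$, this flow achieves a fraction of OPT that is at least
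   $$\frac{N-1}{N+1}\cdot\frac{K}{K+1}\ \ge\ 1-\frac2{N+1}-\frac1{N^2}\ \ge\ 1-\frac2N\ \ge\ 1-\epsilon .$$

### 2.3. Weighted commodities.

Suppose commodity $j$ has weight $w_j>0$, and write $w(P)=w_j$ for its paths. The objective becomes $\sum_Pw(P)x(P)$, and the dual constraints become $y(P)\ge w(P)$. Let $W=\max_jw_j/\min_jw_j$.

COROLLARY 2.5. *An $\epsilon$-approximate maximum weighted multicommodity flow can be computed in $\mathcal{O}(\epsilon^{-2}m(m+n\log m)\log(nW))$ time.*

*Proof.* Scale the weights to lie in $[1/W,1]$. Take $L=N\lceil\log_2(nW)\rceil$ and $K=NL$. Replace the test $l(P)<1$ by $l(P)<w(P)$; one run of Dijkstra's algorithm still carries it out.

Lemma 2.1 holds because $w(P)\le1$. In Lemma 2.2, a unit of flow on $P$ pays less than $w(P)$, so $D(y)\le\sum_Pw(P)x(P)$. In Lemma 2.3, $l(P)$ is initially at most $1/W\le w(P)$ and ends each phase at $w(P)$ or more, so $y(P)\ge(1-\epsilon)Kw(P)$. The proof of Theorem 2.4 now applies. □

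This recovers the $\log W$ bound of [7, Corollary 2.5]. That corollary also quotes from [9] a bound with $k$ in place of $\log W$, which we do not reprove.
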